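# The size of semidefinite formulations for minimizing sums of ratios of quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A single ratio of quadratic functions can be minimized over an ellipsoid by a semidefinite program whose size does not depend on the accuracy. We consider a sum of $p$ ratios of quadratic forms in $n$ variables with fixed positive definite denominators. We ask for the smallest semidefinite program that has additive error $\varepsilon$ for all numerators of norm at most one, when the numerators enter only its objective function. For $p=2$ we prove that the size is $(1/\varepsilon)^{\Theta(1)}$ as $\varepsilon\to0$, provided that the denominators are not proportional up to a matrix of absolutely bounded rank. For $p\ge3$ and explicit well-conditioned denominators, the size is $(1/\varepsilon)^{\Theta(n)}$ when $n$ is large and $\varepsilon$ is below an inverse power of $n$. In both cases plain discretization is optimal up to a constant factor in the exponent. Thus no such formulation has size polynomial in $n$ and $\ln\varepsilon^{-1}$, although for fixed $p$ the problem is solvable in polynomial time.

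**Keywords** Sum of quadratic ratios · Hidden convexity · Semidefinite programming · Extension complexity · Regularized total least squares

**Mathematics Subject Classification** 90C22 · 90C32 · 90C60

## 1 Introduction

Many tractable nonconvex problems are convex problems in disguise. Exposing the convex problem gives more than an algorithm. It gives a semidefinite description of the optimal value as a function of the data, which can be placed inside a robust counterpart or any larger convex model. When an exact description is unavailable, an approximate one serves equally well if its size grows like a power of $\ln\varepsilon^{-1}$. The Lorentz cone [4] and the matrix logarithm [10] are handled in this way.

Beck and Teboulle [2] found such a hidden convex problem in

$$\text{(RQ)}\qquad \inf\left\{\frac{f_1(x)}{f_2(x)}:\ \|\mathbf Lx\|^2\le\rho\right\},$$

where $f_1,f_2$ are indefinite quadratic functions. Under mild assumptions, (RQ) has the same value as a semidefinite program (SDP) of size $O(n)$, in whose primal form the numerator appears only in the objective function. Extensions to other feasible sets are given in [3, 14].

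In this paper we study how much of this convexity survives when ratios are added. We consider

$$(\mathrm{SR}_p)\qquad \operatorname{val}(M)=\min_{0\ne x\in\mathbb R^n}\left\{f_M(x)\equiv\sum_{i=1}^p\frac{x^TM_ix}{x^TD_ix}\right\},$$

where $D_1,\dots,D_p\succ0$ are fixed and the symmetric matrices $M=(M_1,\dots,M_p)$ are the data.

### 1.1 Motivation

Problem (RQ) comes from regularized total least squares (RTLS). It has one ratio because all equations of the linear system are assumed to have the same noise covariance. If the equations come from $p$ sources with covariances $D_1,\dots,D_p$, the weighted estimator [17] minimizes

$$\sum_{i=1}^p\frac{\|\mathbf A_ix-\mathbf b_i\|^2}{(x;-1)^TD_i\,(x;-1)}.$$

After homogenization this is $(\mathrm{SR}_p)$. That the numerators are nonnegative is no restriction, since adding a multiple of $D_i$ to $M_i$ shifts $f_M$ by a constant. Sums of two ratios also arise in discriminant analysis [24] and, with one constant denominator, in Tikhonov regularization of total least squares [1, 22].

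The methods of [1, 22] search over a scalar parameter and solve a trust region subproblem at each trial value. Complexity theory does not explain why a search should be needed. For fixed $p$, the inequality $\operatorname{val}(M)\le\gamma$ is a feasibility question about a polynomial in a fixed number of quadratic functions. By the algorithm of Grigoriev and Pasechnik [13] and bisection, $\operatorname{val}(M)$ can be computed in time polynomial in the input length and $\ln\varepsilon^{-1}$. It is therefore natural to look for a single small SDP.

The known obstructions do not settle this question. Scheiderer [20] and Fawzi [9] used nonnegative polynomials that are not sums of squares to exclude exact semidefinite representations of other sets, without a rate of approximation. Lee, Raghavendra and Steurer [16] proved superpolynomial size bounds for combinatorial problems. Recent work gives bounds for separable states [11] and exponential bounds for constraint satisfaction [15] and perfect matching [18]; see also [8]. These bounds are driven by growth of the dimension. Our bounds grow polynomially in $1/\varepsilon$ even when the dimension is fixed.

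### 1.2 Main contributions

Let $r(\varepsilon)$ be the least size of an SDP that has error $\varepsilon$ for all data of norm at most one and whose feasible set does not depend on $M$ (Definition 1). For $p=1$ one has $r(\varepsilon)\le n$. We prove the following, where $n_0$, $c$ and $C$ are positive absolute constants.

* **Two ratios** (Theorem 1). If $\operatorname{rank}(D_1-\alpha D_2)\ge n_0$ for every $\alpha\in\mathbb R$, then for all sufficiently small $\varepsilon$,
$$\varepsilon^{-1/5000}\le r(\varepsilon)\le O(n/\varepsilon).$$
* **Three or more ratios** (Theorem 2). For explicit denominators with $I\preceq D_i\preceq3I$, all $n\ge C$ and all $\varepsilon\le n^{-C}$,
$$\varepsilon^{-cn}\le r(\varepsilon)\le(1+24p/\varepsilon)^n.$$

The upper bounds come from discretizing an interval and a sphere, respectively. As a consequence of Theorem 1, under a similar rank condition on $\mathbf L$, adding a variable quadratic term to the RTLS objective already forces size polynomial in $1/\varepsilon$ (Corollary 1).

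Sect. 2 defines the model and gives the upper bounds. In Sect. 3 we turn an arbitrary SDP into a pair of positive semidefinite matrix polynomials of low degree and extract a quadratic square root from them. Replacing arbitrary factors by low-degree ones is an idea of [19, 16], and examining translates of a polynomial at a small scale is an idea of [20]. Sect. 4 treats two ratios. There the quotient of the denominators cannot be averaged out, and we control it by a rank argument. Sect. 5 treats three ratios.

We have not optimized the constants. The unconstrained Tikhonov problem, which has a singular denominator, is not covered by our results.

### 1.3 Notation

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of matrices, and $\|M\|=\max_i\|M_i\|$. Quadratic forms are identified with their matrices, so $Q(x)=x^TQx$. The cone of positive semidefinite (psd) matrices of order $r$ is $\mathbb S^r_+$, and $\langle A,B\rangle=\operatorname{tr}A^TB$. A semicolon stacks vectors in a column. The letter $C$ denotes constants that may change from line to line.

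## 2 Semidefinite formulations

### 2.1 Problem formulation and basic properties

**Definition 1** An *$\varepsilon$-formulation of size $r$* consists of the intersection $\mathcal S$ of $\mathbb S^r_+$ with an affine space, a point $Z_x\in\mathcal S$ for each $x\neq0$, and an affine function $\ell_M$ for each $M$ with $\|M\|\le1$, such that

$$|\ell_M(Z_x)-f_M(x)|\le\varepsilon,\qquad \inf_{\mathcal S}\ell_M\ge\operatorname{val}(M)-\varepsilon .$$

The least size of an $\varepsilon$-formulation is denoted by $r(\varepsilon)$.

This is an additive version of the model of [5, 16]. The maps $x\mapsto Z_x$ and $M\mapsto\ell_M$ are arbitrary, and the coefficients may be arbitrary real numbers.

The model covers the usual situation. Suppose that an SDP has an objective function that is linear in $M$ and a value within $\varepsilon\|M\|$ of $\operatorname{val}(M)$. By the separation theorem, each functional $M\mapsto f_M(x)$ is at distance at most $\varepsilon$ from the convex set of functionals induced by $\mathcal S$. The SDP is therefore a $2\varepsilon$-formulation.

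We use the standard passage from formulations to factorizations [23, 12].

**Lemma 1** *Given an $\varepsilon$-formulation of size $r$, there are $A(x),B(M)\in\mathbb S^{r+1}_+$, defined for $x\ne0$ and $\operatorname{val}(M)\ge0$, such that*

$$|\langle A(x),B(M)\rangle-f_M(x)|\le2\varepsilon\|M\|.$$

*Proof* By scaling, let $\|M\|=1$. Passing to the smallest face of $\mathbb S^r_+$ containing $\mathcal S$, we may assume that $\mathcal S$ contains a positive definite matrix. Since $\ell_M+\varepsilon\ge0$ on $\mathcal S$, strong duality gives $Y\succeq0$ and $\mu\ge0$ with $\ell_M(Z)+\varepsilon=\langle Z,Y\rangle+\mu$ on $\mathcal S$. Take $A(x)=\operatorname{diag}(Z_x,1)$ and $B(M)=\operatorname{diag}(Y,\mu)$. □

### 2.2 Upper bounds

**Proposition 1** *Let $I\preceq D_i\preceq\kappa I$ for all $i$. Then:*

(i) *$r(\varepsilon)\le n$ if $p=1$;*

(ii) *$r(\varepsilon)\le(n+2)\lceil\kappa/\varepsilon\rceil$ if $p=2$;*

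(iii) *$r(\varepsilon)\le(1+8p\kappa/\varepsilon)^n$ for every $p$.*

*Proof* (i) Minimize $\langle M_1,Z\rangle$ subject to $\langle D_1,Z\rangle=1$ and $Z\succeq0$.

(ii) With one block $Z_j\succeq0$ for each $0\le j<\lceil\kappa/\varepsilon\rceil$, minimize $\sum_j\langle M_1+j\varepsilon M_2,Z_j\rangle$ subject to

$$\sum_j\langle D_1,Z_j\rangle=1,\qquad j\varepsilon\langle D_2,Z_j\rangle\le\langle D_1,Z_j\rangle\le(j+1)\varepsilon\langle D_2,Z_j\rangle .$$

If $D_1(x)/D_2(x)\in[j\varepsilon,(j+1)\varepsilon]$, then the single block $Z_j=xx^T/D_1(x)$ is feasible and has value within $\varepsilon$ of $f_M(x)$. Every feasible point is a convex combination of such points. Indeed, a psd matrix orthogonal to $D_1-sD_2$ is a sum of rank-one psd matrices with the same property [21].

(iii) On the unit sphere $f_M$ is $4p\kappa$-Lipschitz. Take an $\varepsilon/(4p\kappa)$-net of the stated cardinality and minimize over probability distributions on it. □

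## 3 Polynomial factorizations

### 3.1 Planting a small problem in large quadrics

Fix $k\le5$, $m\le2$ and symmetric $k\times k$ matrices $S_1,\dots,S_m$ of norm at most one. The small problem has variables $v=(v_0,w,\tau)\in\mathbb R\times\mathbb R^k\times\mathbb R^m$. Put

$$g_i(v)=w^TS_iw-v_0\tau_i,\qquad \gamma(u)=(1,u,u^TS_1u,\dots,u^TS_mu)\quad(u\in\mathbb R^k).$$

The large problem has variables $x=(\xi,\zeta_1,\dots,\zeta_m)\in(\mathbb R^{N+1})^{m+1}$ and quadratic forms $J_i(x)=\xi^T\zeta_i$. Coordinates of $\mathbb R^{N+1}$ are numbered from $0$, and a prime deletes coordinate $0$. Thus $\xi=(\xi_0;\xi')$.

The two problems are linked by a parameter $\beta=(P,K_1,\dots,K_m)$, where $P\in\mathbb R^{k\times(N+1)}$ and the $K_i$ are skew-symmetric of order $N+1$. Define $\tau_i\in\mathbb R$, $\rho_i\in\mathbb R^N$ and $v_\beta(x)$, all linear in $x$, by

$$H_i=K_i+P^TS_iP,\qquad H_i\xi-\zeta_i=(\tau_i;\rho_i),\qquad v_\beta(x)=(\xi_0,P\xi,\tau).$$

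Multiplying the middle equation by $\xi^T$ gives

$$g_i(v_\beta(x))=J_i(x)+\xi'^T\rho_i. \tag{3.1}$$

Let

$$\mathcal X=\{x:\ \xi_0=1,\ J_i(x)=0\ \text{for all }i,\ |x|\le N^{20}\},\qquad \mathcal Y=\{\beta:\ \|\beta\|_F\le N^{20}\}.$$

We say that $(x,\beta)\in\mathcal X\times\mathcal Y$ is *matched at $u$* if $P\xi=u$ and all $\rho_i$ vanish. In that case $v_\beta(x)=\gamma(u)$ by (3.1).

### 3.2 Averaging the factors

**Proposition 2** *There are absolute constants $c_0,C_0>0$ with the following property. Let $N\ge C_0$, let $d\ge N^{C_0}$ be an integer, and put $R=d^{c_0N}$. Let $r,T\le R$ and $1/R\le\eta\le1$. For $1\le j,l\le T$, suppose that:*

* *$A_j:\mathcal X\to\mathbb S^r_+$ and $B_l:\mathcal Y\to\mathbb S^r_+$ are arbitrary maps;*
* *$\Phi_{jl}:\mathcal X\times\mathcal Y\to[-R,R]$ is continuous and $|\langle A_j(x),B_l(\beta)\rangle-\Phi_{jl}(x,\beta)|\le\eta$;*
* *$F_{jl}$ is $R$-Lipschitz on $[-2,2]^k$, and $|\Phi_{jl}(x,\beta)-F_{jl}(u)|\le\eta$ whenever $(x,\beta)$ is matched at $u\in[-2,2]^k$.*

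*Then there are matrix polynomials $\mathcal A_j,\mathcal B_l$ of order at most $r$ and degree at most $d$, psd on $[-1,1]^k$, such that*

$$|\langle\mathcal A_j(u),\mathcal B_l(\tilde u)\rangle-F_{jl}(u-\tilde u)|\le4\eta\qquad(u,\tilde u\in[-1,1]^k).$$

*Proof* **Normalization.** The functions $\Phi_{jl}$ are uniformly continuous. We may therefore replace $A_j,B_l$ by Borel maps with finitely many values, increasing the error in the second hypothesis to $2\eta$.

Next we rescale, in the spirit of [6]. Compress all matrices to the sum of the ranges of the $A_j(x)$. Let $\bar A$ maximize the determinant on the convex hull of all $A_j(x)$, and apply a congruence that makes $\bar A=I$, together with the dual congruence on the $B_l$. Optimality of $\bar A$ gives $\operatorname{tr}A_j(x)\le r$. Also $\operatorname{tr}B_l(\beta)=\langle\bar A,B_l(\beta)\rangle\le3R$. Hence all factors have Frobenius norm at most $3R$.

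**Random matched pairs.** Let $N'=\lfloor(N-k)/3\rfloor$. Draw a standard Gaussian matrix $\bar G=(g\ \ G)$, with $g\in\mathbb R^N$ and $G\in\mathbb R^{N\times N}$. Let $P$ consist of its first $k$ rows and $\Gamma$ of its next $N-k-N'\ge2N'$ rows. Independently, draw the upper triangular entries of the $K_i$ uniformly from $[-N^7,N^7]$. We call $(\bar G,K_1,\dots,K_m)$ the *outcome*.

For large $N$, the event

$$\mathcal E=\{\|\bar G\|\le N,\ \|G^{-1}\|\le N^2\}$$

has probability at least $1/2$. For the second inequality, note that the distance of each row of $G$ from the span of the others is the absolute value of a standard normal variable.

We also use auxiliary variables: a vector $\omega\in\mathbb R^{N'}$, a matrix $\Omega$ and skew-symmetric matrices $\Xi_i$, of the sizes required below. Their free entries are independent, and each is a sum of $N$ independent variables uniform on $[-1,1]$.

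For $u\in[-1,1]^k$, define $x(u,\omega)$ by

$$\xi_0=1,\qquad \bar G\xi=(u;0;\omega),\qquad \zeta_i'=(H_i\xi)',\qquad J_i(x)=0. \tag{3.2}$$

The last equation determines coordinate $0$ of $\zeta_i$. Note that $P\xi=u$ and $\Gamma\xi=0$.

With $e_0=(1;0)$ and $a_i=P^TS_iu$, let $\beta(u)$ have the components

$$P_u=P-ue_0^T,\qquad K_i+a_ie_0^T-e_0a_i^T.$$

This alters $H_i$ only in row $0$. Let $\Pi$ be the orthogonal projector onto $\ker\Gamma$. Define $\beta(u,\Omega,\Xi)$ by adding to $\beta(u)$ the increments

$$\Omega\Gamma,\qquad \Pi P_u^TS_i\Omega\Gamma-\Gamma^T\Omega^TS_iP_u\Pi+\Gamma^T\Xi_i\Gamma\quad(i=1,\dots,m). \tag{3.3}$$

For $\xi\in\ker\Gamma$ these increments leave $P_u\xi$ unchanged. They change $H_i\xi$ by $\Gamma^T\Omega^TS_iP_u\xi-\Gamma^T\Omega^TS_iP_u\xi=0$.

On $\mathcal E$, for large $N$, we have $|\xi|\le N^4$ and $\|H_i\|\le N^9$ in (3.2), so $x(u,\omega)\in\mathcal X$. Moreover, $\beta(u,\Omega,\Xi)$ lies in the box $\mathcal U\subset\mathcal Y$ in which the entries of the first component are bounded by $N^3$ and all other entries by $N^7+N^5$. Consequently, on $\mathcal E$,

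$$x(u,\omega)\ \text{and}\ \beta(\tilde u,\Omega,\Xi)\ \text{are matched at}\ u-\tilde u\quad\text{for all }\omega,\Omega,\Xi.$$

The psd matrices $\hat A_j(u)=\mathbb E_\omega A_j(x(u,\omega))$ and $\hat B_l(u)=\mathbb E_{\Omega,\Xi}B_l(\beta(u,\Omega,\Xi))$ therefore satisfy

$$|\langle\hat A_j(u),\hat B_l(\tilde u)\rangle-F_{jl}(u-\tilde u)|\le3\eta. \tag{3.4}$$

**Polynomial approximation.** Apply Lemma A of the Appendix to the $2T$ factors, integrate over $u$, and sum. We obtain an outcome in $\mathcal E$ and symmetric matrix polynomials $A_j^*,B_l^*$ of degree at most $d$ whose $L^2([-1,1]^k)$ distances from $\hat A_j,\hat B_l$ are at most $CR\sqrt T\,d^{-N/100}$. For any prescribed constant $b$, this is at most $R^{-b}$ if $c_0$ is small enough.

A polynomial $f$ of degree at most $d$ on $[-\lambda,\lambda]^k$ satisfies

$$\sup|f|\le(d+1)^{2k}\operatorname{mean}|f|,\qquad \sup|\partial_if|\le\frac{d^2}{\lambda}\sup|f|. \tag{3.5}$$

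The first bound follows from the Legendre expansion, and the second is Markov's inequality. Thus, for large $C_0$, the polynomials $A_j^*,B_l^*$ are bounded by $R^2$ and are $R^2$-Lipschitz on the cube. The functions

$$(-\lambda_{\min}(A_j^*(u)))_+,\qquad(-\lambda_{\min}(B_l^*(u)))_+,\qquad\big(|\langle A_j^*(u),B_l^*(\tilde u)\rangle-F_{jl}(u-\tilde u)|-3\eta\big)_+$$

are then $R^5$-Lipschitz on cubes of dimension at most $10$. By (3.4) and the semidefiniteness of $\hat A_j,\hat B_l$, their $L^2$ norms are at most $R^{3-b}$. If $b$ is a large enough absolute constant, they are bounded by $R^{-5}$ everywhere.

Adding $R^{-5}I$ to each polynomial makes it psd on the cube and changes the inner products by at most $3R^{-2}$. The total error is at most $4\eta$. □

### 3.3 Extracting a quadratic square root

In this subsection $k\le4$. A symmetric matrix polynomial in $k$ variables is *$\lambda$-admissible* if it is psd on $[-\lambda,\lambda]^k$ and has degree at most $\lambda^{1/100}-1$. An admissible pair $(\mathcal A,\mathcal B)$ *represents* a nonnegative polynomial $F$ if

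$$|\langle\mathcal A(z),\mathcal B(\tilde z)\rangle-F(z-\tilde z)|\le1/\lambda\qquad(z,\tilde z\in[-\lambda,\lambda]^k).$$

We consider only polynomials with $F\le C_1\lambda^4$ on $[-2\lambda,2\lambda]^k$, where $C_1$ is fixed. No estimate in the next lemma depends on the order of the matrices.

**Lemma 2** *For large $\lambda$, each $\lambda$-admissible $\mathcal B$ determines a matrix polynomial $E$ of degree at most two with the following properties.*

(i) *Whenever $(\mathcal A,\mathcal B)$ represents $F$,*

$$\|\mathcal A(0)^{1/2}E(y)\|_F\le\sqrt{F(y)}+\lambda^{-2/5}\qquad(|y|\le\lambda^{1/100}).$$

(ii) *Let a sequence of pairs with $\lambda\to\infty$ represent a fixed $F$, and fix $y$. Every limit point of $F(y)-\|\mathcal A(0)^{1/2}E(y)\|_F^2$ equals $q(y)$ for some polynomial $q$ of degree at most two with $0\le q\le F$ on $\mathbb R^k$.*

*Proof* Let $\bar B$ be the mean of $\mathcal B$ on the cube. The range of every $\mathcal B(z)$ lies in that of $\bar B$. After compression to this range and a congruence, which can be absorbed into $E$, we may assume $\bar B=I$. Then $\operatorname{tr}\mathcal A(z)\le C\lambda^4$ on the cube. Applying (3.5) to $a^T\mathcal B(z)a$ for unit vectors $a$ shows that derivatives of $\mathcal B$ of order $j\ge1$ have norm at most $\lambda^{-0.9j}$.

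Put $W=\mathcal B(0)+\lambda^{-1/2}I$. For $|y|\le\lambda^{1/100}$, the matrix $B=\mathcal B(-y)$ satisfies $0\preceq B\preceq W\preceq B+2\lambda^{-1/2}I$. Let $\mathcal R(y)=B-BW^{-1}B$. Since $W-2B+BW^{-1}B=(W-B)W^{-1}(W-B)\succeq0$, we have

$$0\preceq\mathcal R(y)\preceq\mathcal B(-y),\qquad \mathcal R(y)\preceq2\lambda^{-1/2}I. \tag{3.6}$$

Let $\hat E(y)=\mathcal B(-y)W^{-1/2}$, and let $E$ be its Taylor polynomial of degree two at $0$. Then

$$\|\mathcal A(0)^{1/2}(\hat E(y)-E(y))\|_F\le C\lambda^{2}\lambda^{-2.7}\lambda^{0.03}\lambda^{0.25}=C\lambda^{-0.42}, \tag{3.7}$$

$$\|\mathcal A(0)^{1/2}\hat E(y)\|_F^2=\langle\mathcal A(0),\mathcal B(-y)\rangle-\langle\mathcal A(0),\mathcal R(y)\rangle. \tag{3.8}$$

The right-hand side of (3.8) is at most $F(y)+1/\lambda$, which proves (i).

For (ii), put $\psi(z)=\langle\mathcal A(z-y),\mathcal R(y)\rangle$. By (3.6), on $y+[-\lambda,\lambda]^k$ we have $0\le\psi\le F+1/\lambda$ and $\psi\le C\lambda^{3.5}$. By Markov's inequality, the fourth derivatives of $\psi$ are $O(\lambda^{-0.42})$.

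Since $\psi$ is bounded on the unit ball, so is its cubic Taylor polynomial at $0$. Any subsequence thus has a further subsequence along which $\psi$ converges pointwise to a polynomial $q$ of degree at most three with $0\le q\le F$ on $\mathbb R^k$. Being nonnegative, $q$ has degree at most two. Finally, (3.7) and (3.8) give

$$F(y)-\|\mathcal A(0)^{1/2}E(y)\|_F^2=\psi(y)+o(1).\qquad\square$$

## 4 The sum of two ratios

**Theorem 1** *There is an absolute constant $n_0$ with the following property. Let $p=2$, and let $D_1,D_2\succ0$ satisfy $\operatorname{rank}(D_1-\alpha D_2)\ge n_0$ for all $\alpha\in\mathbb R$. Then $r(\varepsilon)\ge\varepsilon^{-1/5000}$ for all $\varepsilon>0$ below a threshold depending on $D_1,D_2$.*

We take $m=1$, write $J=J_1$, and put $n'=2(N+1)$ and $n_0=4n'$. Here $N$ is a fixed integer with $N\ge\max\{C_0,800/c_0\}$. Constants in this section may depend on $D_1,D_2$.

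### 4.1 Reduction to a quadric with a parameter

Call a quadratic form $q$ on $\mathbb R^{n'}\times\mathbb R^{n'}$ *valid* if $q(x,\sigma x)\ge0$ whenever $J(x)=0$ and $\sigma\in\mathbb R$.

**Lemma 3** *For small $\varepsilon$, an $\varepsilon$-formulation of size $r$ yields $A(\sigma,x),B(q)\in\mathbb S^{r+1}_+$, defined for $|\sigma|\le1$, $J(x)=0$ and valid $q$, such that*

$$|\langle A(\sigma,x),B(q)\rangle-q(x,\sigma x)|\le C\varepsilon^{1/4}\|q\|\,|x|^2.$$

*Proof* After a change of variables, $D_2=I$. By the rank condition, the $2n'$-th smallest eigenvalue of $D_1$ is smaller than the $2n'$-th largest. Hence, for suitable $\alpha$, some positive multiple $Q$ of $D_1-\alpha I$ has $2n'$ eigenvalues above $1$ and $2n'$ below $-1$.

Pair the corresponding eigenvectors. Each resulting plane contains a unit vector on which $Q$ takes any prescribed value in $\{\frac12,-\frac12,0\}$. Since $J$ has eigenvalues $\pm\frac12$, there are orthonormal coordinates $a=(x,z,e)\in\mathbb R^{n'}\times\mathbb R^{n'}\times\mathbb R^{n-2n'}$ in which $Q(x,z,0)=J(x)$.

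Let $|a|=1$ and $s=Q(a)$. As $M$ varies, $D_1(a)f_M(a)$ ranges over all functions

$$M'(a)+sM''(a), \tag{4.1}$$

where $M',M''$ are quadratic forms and $\|M\|\le C(\|M'\|+\|M''\|)$. One such function is

$$\Delta=|z|^2+|e|^2+s\,(Q(a)-2x^Tz)=|z-sx|^2+s^2|z|^2+(1+s^2)|e|^2.$$

Since $s$ is bounded and $|sx|^2\le2|z-sx|^2+2|z|^2$, we have $s^4=s^4|a|^2\le C\Delta$. Also $J(x)^2\le C(s^2+|e|^2)$.

Let $q$ be valid with $\|q\|=1$. Put $\eta=\varepsilon^{1/4}$ and $\sigma=s/\eta$. Split $x$ along the two eigenspaces of $J$, and shorten the longer part to the length of the other. This gives $\tilde x$ with $J(\tilde x)=0$, $|\tilde x|\le|x|$ and $|x|\,|x-\tilde x|\le2|J(x)|$. Consequently,

$$-q(x,\sigma x)\le4(1+\sigma^2)|J(x)|\le4\eta(1+\sigma^2)+\frac C\eta(1+\sigma^2)(s^2+|e|^2).$$

Moreover,

$$(1+\sigma^2)(s^2+|e|^2)\le\eta^2\sigma^2+C\Delta/\eta^2,\qquad |q(x,z/\eta)-q(x,\sigma x)|\le\eta(1+\sigma^2)+2\Delta/\eta^3.$$

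For a suitable $C$, the function

$$\Psi=q(x,z/\eta)+C\eta(1+\sigma^2)+C\Delta/\eta^3$$

is therefore nonnegative on the unit sphere. Since $1+\sigma^2=|a|^2+sQ(a)/\eta^2$, it has the form (4.1), with $\|M\|=O(\eta^{-3})$.

Now let $|\sigma|\le1$, and let $x^0$ be a unit vector with $J(x^0)=0$. Put $s=\eta\sigma$. Rescaling the two parts of $x^0$ by factors $1+O(\eta)$ gives $x$ with $J(x)=s$ and $(1+s^2)|x|^2=1$. At $a=(x,sx,0)$ we have $Q(a)=s$ and $\Delta\le\eta^4$, so $\Psi(a)=q(x^0,\sigma x^0)+O(\eta)$.

The matrices $D_1(a)A(a)$ and $B(M)$ from Lemma 1 thus have error $O(\eta+\varepsilon\eta^{-3})=O(\eta)$. Extend them by homogeneity in $x^0$ and $q$. □

### 4.2 The hard instances

For $t\in\mathbb R$ and $y=(y_1,y_2)\in\mathbb C^2\cong\mathbb R^4$, define

$$h_1=(t+\mathrm i\delta)(t+2\mathrm i\delta),\qquad h_2=(t+\mathrm i\delta)(t-2\mathrm i\delta),\qquad \mu=|h_1|=|h_2|,$$

$$F_\delta(t,y)=|y|^4-2\operatorname{Re}(\bar h_1y_1^2+\bar h_2y_2^2)+\mu^2.$$

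Write $F=F_1$. Then $F_\delta(\delta t,\delta y)=\delta^4F(t,y)$ and $F_\delta\ge(|y|^2-\mu)^2\ge0$. Moreover, $F_\delta(t,\cdot)$ vanishes at $(\pm\sqrt{h_1},0)$ and $(0,\pm\sqrt{h_2})$.

**Lemma 4** *Let $\varepsilon$ be small, $\lambda=\varepsilon^{-1/48}$ and $T=\lfloor\lambda^{1/100}/2\rfloor$. If $r(\varepsilon)<T$, there are $\lambda$-admissible $\mathcal A_1,\dots,\mathcal A_T,\mathcal B_1,\dots,\mathcal B_T$ of order at most $r(\varepsilon)+1$ such that $(\mathcal A_j,\mathcal B_l)$ represents $F(j-l,\cdot)$ for all $j,l$.*

*Proof* Put $\delta=1/\lambda$ and $\eta=\delta^6$. In Sect. 3.1 take $k=5$, $w=(w_0,y)$ and $g(v)=|y|^2-v_0\tau$. For $1\le l\le T$ and $\sigma\in\mathbb R$, set $t=\sigma-l\delta$, $b=w_0-l\delta v_0$, and

$$\phi=\tau^2-2\operatorname{Re}(\bar h_1y_1^2+\bar h_2y_2^2)+(t^2+\delta^2)(b^2+4\delta^2v_0^2).$$

Let $a_1=(t^2+\delta^2)^{1/2}$, $a_2=(t^2+4\delta^2)^{1/2}$ and $a_3=(b^2+4\delta^2v_0^2)^{1/2}$. Then $|a_3-|v_0|a_2|\le|b-tv_0|=|w_0-\sigma v_0|$. Hence

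$$\begin{aligned}
\phi&\ge2a_1a_3|\tau|-2a_1a_2(|v_0\tau|+|g|)\\
&\ge-2a_1|\tau|\,|w_0-\sigma v_0|-2a_1a_2|g|\\
&\ge-\eta^{-1}(w_0-\sigma v_0)^2-(1+t^2)(\eta\tau^2+2|g|).
\end{aligned}$$

Substitute $v=v_\beta(x)$. By (3.1), the function

$$\phi+\eta^{-1}(w_0-\sigma v_0)^2+(1+t^2)\left(\eta\tau^2+\eta|x|^2+\eta^{-1}|\rho_1|^2\right) \tag{4.2}$$

is nonnegative when $J(x)=0$. It is a quadratic form in $x$ whose coefficients have degree at most two in $\sigma$. It therefore equals $q_{l,\beta}(x,\sigma x)$ for a valid form with $\|q_{l,\beta}\|\le C/\eta$, uniformly over $\beta\in\mathcal Y$.

Let $\Phi_{jl}(x,\beta)$ be (4.2) at $\sigma=j\delta$. The factors $A(j\delta,x)$ and $B(q_{l,\beta})$ from Lemma 3 reproduce it on $\mathcal X\times\mathcal Y$ with error $O(\varepsilon^{1/4}/\eta)=O(\delta^6)$. Let $F_{jl}(u)$ be the sum of the first two terms of (4.2) at $v=\gamma(u)$ and $\sigma=j\delta$. On pairs matched at $u$ it differs from $\Phi_{jl}$ by $O(\delta^6)$. Furthermore,

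$$F_{jl}(j\delta,y)=F_\delta((j-l)\delta,y).$$

With $d=\lfloor\lambda^{1/100}\rfloor-1$, the choice of $N$ gives $R\ge\lambda^7$. Proposition 2 therefore applies with error parameter $\delta^5/4$. If $\mathcal A_j^\circ,\mathcal B_l^\circ$ are the resulting polynomials, take

$$\mathcal A_j(z)=\delta^{-4}\mathcal A_j^\circ(j\delta,\delta z),\qquad \mathcal B_l(z)=\mathcal B_l^\circ(0,\delta z).\qquad\square$$

### 4.3 The rank argument

The polynomials $\mathcal A_j$ may depend on $j$ in an arbitrary way. We show that if their order is small, relations valid for large $|j-l|$ are nevertheless inherited at $j=l$.

*Proof of Theorem 1* Suppose the bound fails along a sequence $\varepsilon\to0$. Since $T$ is of order $\varepsilon^{-1/4800}$, Lemma 4 gives polynomials of order $r=o(T)$.

**Choice of $l$.** Put

$$\mathcal G_j=(1;j;j^2)(1;j;j^2)^T\otimes\mathcal A_j(0),\qquad \mathcal G=\sum_{j=1}^T\mathcal G_j.$$

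With $\mathcal G^+$ the pseudoinverse, $\sum_j\operatorname{tr}(\mathcal G^+\mathcal G_j)=\operatorname{rank}\mathcal G\le3r$. Hence some $l$ satisfies $\mathcal G_l\preceq(3r/T)\mathcal G$. Fix this $l$, let $t$ range over the integers with $1\le l+t\le T$, and define the seminorms

$$\|X\|_t=\|\mathcal A_{l+t}(0)^{1/2}X\|_F.$$

Let $X(t)$ be a matrix polynomial of degree at most two. Stack the coefficients of $j\mapsto X(j-l)$ in a matrix $\mathbf X$. Then $\operatorname{tr}(\mathbf X^T\mathcal G_{l+t}\mathbf X)=\|X(t)\|_t^2$, so $\|X(0)\|_0^2\le(3r/T)\sum_t\|X(t)\|_t^2$. In particular,

$$\|X(t)\|_t\le\frac C{1+|t|}\ \text{ for all }t\quad\Longrightarrow\quad\|X(0)\|_0=o(1). \tag{4.3}$$

**Relations from the zeros.** Let $E$ be the polynomial that Lemma 2 assigns to $\mathcal B_l$. For all $t$ and all $|y|\le\lambda^{1/100}$,

$$\|E(y)\|_t\le\sqrt{F(t,y)}+\lambda^{-2/5}. \tag{4.4}$$

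For $i=1,2$, write the even part of the restriction of $E$ to the $y_i$-plane as

$$E_0+|y_i|^2U_i+\operatorname{Re}(y_i^2)V_i+\operatorname{Im}(y_i^2)W_i.$$

Taking second differences with step $1+|t|$ and using (4.4), we obtain

$$\|U_i\|_t,\ \|V_i\|_t,\ \|W_i\|_t\le C\qquad\text{for all }t. \tag{4.5}$$

For the polynomial $F$ we have $h_1=t^2-2+3\mathrm it$, $h_2=t^2+2-\mathrm it$ and $\mu^2=(t^2+\frac52)^2-\frac94$. Thus $\nu(t)=t^2+\frac52-\mu(t)$ satisfies $0<\nu(t)\le C/(1+t^2)$ and $\nu(0)=\frac12$. Define

$$\begin{aligned}
X_1(t)&=E_0+(t^2+\tfrac52)U_1+(t^2-2)V_1+3tW_1,\\
X_2(t)&=E_0+(t^2+\tfrac52)U_2+(t^2+2)V_2-tW_2.
\end{aligned}$$

Averaging (4.4) over the two opposite zeros of $F(t,\cdot)$ in the $y_i$-plane gives

$$\|X_i(t)-\nu(t)U_i\|_t\le\lambda^{-2/5}. \tag{4.6}$$

Since $|t|<\lambda^{1/100}$, it follows that $\|X_i(t)\|_t\le C/(1+t^2)$. By (4.3), $\|X_i(0)\|_0=o(1)$. Now (4.6) at $t=0$ yields $\|U_i\|_0=o(1)$.

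The coefficient of $t^2$ in $X_1-X_2$ is $Y=U_1+V_1-U_2-V_2$, and the other two coefficients are bounded by (4.5). Hence $\|Y\|_t\le C/(1+|t|)$, and (4.3) gives $\|Y\|_0=o(1)$. Therefore $\|V_1-V_2\|_0=o(1)$. Also,

$$X_2(0)-X_1(0)=\tfrac52(U_2-U_1)+2(V_1+V_2),$$

so $\|V_1+V_2\|_0=o(1)$. Altogether,

$$\|U_1+V_1\|_0=o(1). \tag{4.7}$$

**The contradiction.** For real $a>0$, the coefficient of $a^2$ in $E(a,0)$ is $U_1+V_1$. The other two coefficients are bounded in $\|\cdot\|_0$ by (4.4). For each fixed $a$, (4.7) therefore gives

$$\limsup\|E(a,0)\|_0^2\le C(1+a^2).$$

On the other hand, $F(0,(a,0))=(a^2+2)^2$, and quadratic polynomials $q$ with $0\le q\le F(0,\cdot)$ have uniformly bounded coefficients. Lemma 2(ii) gives

$$\liminf\|E(a,0)\|_0^2\ge a^4-C(1+a^2).$$

The constants do not depend on $a$, so these inequalities are incompatible for large $a$. □

We can now return to the setting of (RQ). Consider

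$$\inf\left\{\frac{f_1(x)}{|x|^2+1}+f_3(x):\ |\mathbf Lx|^2\le\rho\right\}. \tag{4.8}$$

This is the RTLS problem with additional equations whose coefficients are known exactly. Formulations are defined as in Definition 1, with the quadratic functions $(f_1,f_3)$ as data.

**Corollary 1** *Let $\rho>0$, and let $\mathbf L$ have full row rank and satisfy $\operatorname{rank}(\mathbf L\mathbf L^T-\alpha I)\ge n_0$ for all $\alpha\in\mathbb R$. Then every $\varepsilon$-formulation of (4.8) has size $\Omega(\varepsilon^{-1/5000})$ as $\varepsilon\to0$.*

*Proof* On the row space of $\mathbf L$, the forms $D_2=\mathbf L^T\mathbf L/\rho$ and $D_1=I+D_2$ satisfy the hypothesis of Theorem 1. Write a feasible point as $x=t\hat x+x''$, where $\hat x$ is in the row space, $D_2(\hat x)=1$, $0\le t\le1$ and $\mathbf Lx''=0$. For $\|M\|\le1$, take the quadratic functions

$$f_1(x)=M_1(t\hat x),\qquad f_3(x)=M_2(t\hat x)+C(1-t^2+|x''|^2).$$

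Without the last term, the objective is uniformly Lipschitz in $(t^2,|x''|^2)$ and equals $f_M(\hat x)$ at $(1,0)$. For large $C$, the full objective is therefore at least $f_M(\hat x)$, with equality at $x=\hat x$. An $\varepsilon$-formulation of (4.8) thus gives an $O(\varepsilon)$-formulation of $(\mathrm{SR}_2)$ of the same size. □

## 5 The sum of three or more ratios

With three denominators, two quadrics are available, and every variable of the small problem can be averaged. Let $m=2$ and $N=\lfloor n/3\rfloor-1$, and regard $J_1,J_2$ as forms in the first $3(N+1)$ coordinates of $\mathbb R^n$. Define

$$D_1(x)=2|x|^2,\qquad D_2(x)=2|x|^2+2J_1(x),\qquad D_3(x)=2|x|^2+2J_2(x). \tag{5.1}$$

These forms satisfy $I\preceq D_i\preceq3I$.

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $p\ge3$, and let the first three denominators be given by (5.1). Then $r(\varepsilon)\ge\varepsilon^{-cn}$ for all $n\ge C$ and $0<\varepsilon\le n^{-C}$.*

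*Proof* We set $M_i=0$ for $i>3$. The polynomial

$$F(w)=w_1^2w_2^2+w_3^4+w_1^2+w_2^2-4w_1w_2w_3$$

is nonnegative and is not a sum of squares; it is a dehomogenization of a quartic of Choi and Lam [7]. Put $\delta=\varepsilon^{1/12}$, $\lambda=1/\delta$ and $\eta=\delta^6$. In Sect. 3.1 take $k=3$, $g_1=w_1w_2-v_0\tau_1$ and $g_2=w_3^2-v_0\tau_2$.

**The instances.** The quadratic form

$$\phi(v)=\tau_1^2+\tau_2^2+\delta^2(w_1^2+w_2^2)-4\delta w_3\tau_1$$

satisfies $\phi(\gamma(u))=\delta^4F(u/\delta)$. We claim that $\phi\ge-|g_1|-|g_2|$ everywhere.

Let $s=\tau_1^2+\tau_2^2+2\delta^2|v_0\tau_1|$. The arithmetic-geometric mean inequality gives $s^2\ge16\delta^2\tau_1^2|v_0\tau_2|$. Since also $s\ge\tau_1^2$,

$$(s+8\delta^2|g_2|)^2\ge16\delta^2\tau_1^2(|v_0\tau_2|+|g_2|)\ge(4\delta w_3\tau_1)^2.$$

Together with $w_1^2+w_2^2\ge2|v_0\tau_1|-2|g_1|$, this yields $\phi\ge-2\delta^2|g_1|-8\delta^2|g_2|$. The claim follows for $\delta\le1/3$.

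By (3.1), the quadratic form

$$\Phi(x,\beta)=\phi(v_\beta(x))+\eta|x|^2+\eta^{-1}(|\rho_1|^2+|\rho_2|^2)$$

is at least $-|J_1(x)|-|J_2(x)|$ for all $x$. Choose $M=M(\beta)$ so that

$$f_M(x)=\frac{\Phi(x,\beta)}{|x|^2}+\eta+\frac1\eta\sum_{i=2}^3\left(\frac{D_i(x)}{D_1(x)}+\frac{D_1(x)}{D_i(x)}-2\right).$$

On the unit sphere, the $i$-th bracket is at least $\frac23J_{i-1}^2$. Since $\frac\eta2+\frac2{3\eta}J_i^2\ge|J_i|$, we have $\operatorname{val}(M)\ge0$. Also $\|M\|\le N^{O(1)}/\eta$ for $\beta\in\mathcal Y$.

**The factorization.** Embed $\mathcal X$ in $\mathbb R^n$ by appending zeros. The brackets vanish on $\mathcal X$. By Lemma 1, the factors $|x|^2A(x)$ and $B(M(\beta))$ reproduce $\Phi$ on $\mathcal X\times\mathcal Y$ with error

$$N^{O(1)}(\eta+\varepsilon/\eta)=N^{O(1)}\delta^6.$$

On pairs matched at $u$, the function $\Phi$ differs from $\delta^4F(u/\delta)$ by at most $N^{40}\delta^6$.

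Let $d=\lfloor\lambda^{1/100}\rfloor-1$. If $C$ is large, both errors are at most $\delta^5/4$, and $d\ge N^{C_0}$ and $R=d^{c_0N}\ge\lambda^7$. Suppose that $r(\varepsilon)+1\le R$. Proposition 2 with $T=1$, followed by the substitution $u=\delta z$ and division by $\delta^4$, gives a $\lambda$-admissible pair that represents $F$.

**The contradiction.** Suppose that such pairs, of any orders, exist along a sequence $\lambda\to\infty$. The polynomial $F$ vanishes at the four affinely independent points $w\in\{\pm1\}^3$ with $w_1w_2w_3=1$. The zero set of a nonnegative quadratic polynomial is an affine space, so the only quadratic $q$ with $0\le q\le F$ is $q=0$.

By Lemma 2, $\|\mathcal A(0)^{1/2}E(y)\|_F^2\to F(y)$ for every $y$. Each of these polynomials is a sum of squares of quadratics, and the cone of such sums is closed. Hence $F$ is a sum of squares, which is false.

There is therefore an absolute constant $\lambda_0$ such that no $\lambda$-admissible pair represents $F$ when $\lambda\ge\lambda_0$. Increase $C$ so that $\lambda\ge\lambda_0$. Then $r(\varepsilon)>d^{c_0N}-1\ge\varepsilon^{-cn}$ for a suitable absolute $c>0$. □

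## A Appendix

We prove the approximation estimate used in Proposition 2, keeping the notation of its proof.

**Lemma A** *Let $N\ge C_0$ and $d\ge N^{C_0}$, with $C_0$ large. Let $f$ be a Borel map from $\mathcal X$ (respectively $\mathcal Y$) to symmetric matrices, with $\|f\|_F\le1$. On $\mathcal E$, let $\hat f(u)$ be the average of $f(x(u,\omega))$ over $\omega$ (respectively of $f(\beta(u,\Omega,\Xi))$ over $\Omega,\Xi$). Then there is a symmetric matrix polynomial $f^*(u)$ of degree at most $d$, depending measurably on the outcome, such that*

$$\mathbb E\left[\mathbf 1_{\mathcal E}\|\hat f(u)-f^*(u)\|_F^2\right]\le d^{-N/50}\qquad(u\in[-1,1]^k).$$

*Proof* In the first case, use $y=(\xi',\zeta_1',\dots,\zeta_m')$ as coordinates and extend $f$ by zero. In the second, use $y=\beta$ and set $f=0$ outside the box $\mathcal U$. Either way, $f$ is supported in a ball of radius $N^{20}$ in a Euclidean space of dimension $O(N^2)$.

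Put $\Lambda=d^{1/2}$. Write $f=f^{\rm lo}+f^{\rm hi}$, where $f^{\rm lo}$ is obtained by restricting the unitary Fourier transform $\mathcal Ff$ to $|\theta|\le\Lambda$.

**Low frequencies.** In the inversion formula for $f^{\rm lo}$, replace $e^{\mathrm i\langle\theta,y\rangle}$ by its Taylor polynomial of degree $d$. On the ball we have $|\langle\theta,y\rangle|\le d/6$, so the resulting polynomial is within $d^{O(N^2)}2^{-d}\le d^{-N}$ of $f^{\rm lo}$ there. For a fixed outcome and fixed auxiliary variables, the point $y$ is affine in $u$. Averaging this polynomial thus gives a polynomial $f^*(u)$ of degree at most $d$. It remains to bound the average of $f^{\rm hi}$.

We use two elementary facts. First, a standard normal variable falls in an interval of length $2a$ with probability at most $a$. Second, if a linear form in the auxiliary variables has a coefficient of modulus at least $\Lambda^{1/16}$, then the mean of its complex exponential has modulus at most $\Lambda^{-N/16}$. This holds because each entry has characteristic function $(\sin t/t)^N$.

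In each case we shall find a random function $0\le\chi(\theta)\le1$ such that

$$\mathbb E\left[\mathbf 1_{\mathcal E}\|\text{average of }f^{\rm hi}\|_F^2\right]\le N^{O(N)}\sup_{|\theta|>\Lambda}\mathbb E\,\chi(\theta)^2, \tag{A.1}$$

$$\mathbb P\left(\chi(\theta)>\Lambda^{-N/16}\right)\le N^{O(N)}\Lambda^{-3N'/16}\qquad(|\theta|>\Lambda). \tag{A.2}$$

Since $N'\ge N/4$, these bound the high-frequency contribution by $N^{O(N)}d^{-3N/128}$. The implied constants do not depend on $C_0$, so the lemma follows.

**High frequencies on $\mathcal X$.** Let $K_i',H_i'$ be the lower right $N\times N$ blocks of $K_i,H_i$. By (3.2), $y=y(u)+V\omega$, where

$$V\omega=(a,H_1'a,\dots,H_m'a),\qquad a=G^{-1}(0;0;\omega).$$

Condition on $G$ and the $K_i'$; this fixes $V$. Let $\mathcal E'=\{\|G\|\le N,\ \|G^{-1}\|\le N^2\}$, which contains $\mathcal E$. On $\mathcal E'$, the randomness of $g$ and of column $0$ of each $K_i$ gives $y(u)$ a density bounded by $|\det G|\le N^N$. The support of $f$ has volume $N^{O(N)}$. Plancherel's theorem gives (A.1) with

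$$\chi(\theta)=\mathbf 1_{\mathcal E'}\,\big|\mathbb E_\omega e^{\mathrm i\langle V^T\theta,\omega\rangle}\big|.$$

Write $\theta=(\theta_0,\dots,\theta_m)$, and let $P'$ consist of the first $k$ rows of $G$. Since $H_i'=K_i'+P'^TS_iP'$ and $P'a=0$, the vector $V^T\theta$ consists of the last $N'$ entries of $G^{-T}b$, where

$$b=\theta_0-\sum_{i\ge1}K_i'\theta_i$$

is independent of $G$.

If $|\theta_i|\le\Lambda^{1/2}$ for all $i\ge1$, then $|b|\ge\Lambda/2-2N^8\Lambda^{1/2}>\Lambda^{1/4}$. Otherwise some entry $j$ of some $\theta_i$, $i\ge1$, has modulus at least $\Lambda^{1/2}/N$. Each of the $N-1$ independent entries in column $j$ of $K_i'$ then affects exactly one coordinate of $b$ other than the $j$-th. In both situations,

$$\mathbb P(|b|\le\Lambda^{1/4})\le(2N\Lambda^{-1/4})^{N-1}.$$

Given $|b|>\Lambda^{1/4}$ and $\mathcal E'$, the vector $G^{-T}b$ has norm at least $\Lambda^{1/4}/N$. Its direction is uniform, by invariance of $G$ and $\mathcal E'$ under orthogonal transformations on the left. By comparison with a Gaussian vector, $N'$ given coordinates of a uniform unit vector are all at most $t$ in modulus with probability at most $2(t\sqrt{2N})^{N'}$. Taking $t=N\Lambda^{-3/16}$ proves (A.2).

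**High frequencies on $\mathcal Y$.** Condition on $\Gamma$. The map $(P,K_1,\dots,K_m)\mapsto\beta(u)$ preserves volume. Hence the maximal density of $\beta(u)$, multiplied by the volume of $\mathcal U$, is at most

$$(2N^3)^{k(N+1)}(1+N^{-2})^{mN(N+1)/2}=N^{O(N)}.$$

The increments (3.3) leave $P_u\Pi$ unchanged and depend on $\beta(u)$ only through $P_u\Pi$. On each affine slice $\{P_u\Pi=P^\circ\}$, averaging is therefore a convolution. At the frequency $\theta=(\Theta_0,\Theta_1,\dots,\Theta_m)$, with $\Theta_i$ skew-symmetric for $i\geq1$, its multiplier is $\mathbb E_{\Omega,\Xi}\,e^{\mathrm i\varphi}$, where

$$\varphi=\Big\langle\Omega,\ \Theta_0\Gamma^T+2\sum_{i\ge1}S_iP^\circ\Theta_i\Gamma^T\Big\rangle+\sum_{i\ge1}\langle\Xi_i,\Gamma\Theta_i\Gamma^T\rangle. \tag{A.3}$$

On $\mathcal E$ we have $\|\Gamma\|\le N$ and $\|P^\circ\|\le2N$. Let $\chi(\theta)$ be the largest modulus of the multiplier over $\|P^\circ\|\le2N$ when $\|\Gamma\|\le N$, and let $\chi=0$ otherwise. This function depends only on the component of $\theta$ parallel to the slices.

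Apply Plancherel's theorem on each slice, bound the multiplier by $\chi$, and then apply Plancherel's theorem in the transverse variables. The squared $L^2$ norm of the averaged $f^{\rm hi}$ over the slices with $\|P^\circ\|\le2N$ is at most $\int_{|\theta|>\Lambda}\chi^2\|\mathcal Ff\|_F^2$. Together with the density bound, this gives (A.1).

For (A.2), suppose first that $\|\Theta_i\|_F\ge\Lambda^{1/2}$ for some $i\ge1$. Take $2N'$ distinct rows $a_1,\dots,a_{N'},b_1,\dots,b_{N'}$ of $\Gamma$. Except with probability $(N\Lambda^{-1/4})^{N'}$, some $j$ has $|\Theta_ib_j|>\Lambda^{1/4}$. Given this, except with probability $\Lambda^{-3N'/16}$, some $l$ has $|a_l^T\Theta_ib_j|\ge\Lambda^{1/16}$. Then an entry of $\Xi_i$ has a coefficient of the required size in (A.3).

Otherwise, some row of $\Theta_0$ has norm at least $\Lambda/5$. Except with probability $(5\Lambda^{-1/4})^{2N'}$, some entry of $\Theta_0\Gamma^T$ has modulus at least $\Lambda^{3/4}$. The rest of the coefficient of $\Omega$ in (A.3) is $O(N^2\Lambda^{1/2})$, uniformly over $\|\Gamma\|\le N$ and $\|P^\circ\|\le2N$. So an entry of $\Omega$ has a coefficient of modulus at least $\Lambda^{1/16}$. This proves (A.2). □

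## References

1. Beck, A., Ben-Tal, A.: On the solution of the Tikhonov regularization of the total least squares problem. SIAM J. Optim. **17**, 98–118 (2006)
2. Beck, A., Teboulle, M.: A convex optimization approach for minimizing the ratio of indefinite quadratic functions over an ellipsoid. Math. Program. **118**, 13–35 (2009)
3. Beck, A., Teboulle, M.: On minimizing quadratically constrained ratio of two quadratic functions. J. Convex Anal. **17**, 789–804 (2010)
4. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
5. Braun, G., Pokutta, S., Zink, D.: Affine reductions for LPs and SDPs. Math. Program. **173**, 281–312 (2019)
6. Briët, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. **153**, 179–199 (2015)
7. Choi, M.D., Lam, T.Y.: Extremal positive semidefinite forms. Math. Ann. **231**, 1–18 (1977)
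8. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)
9. Fawzi, H.: The set of separable states has no finite semidefinite representation except in dimension 3×2. arXiv:1905.02575 (2019)
10. Fawzi, H., Saunderson, J., Parrilo, P.A.: Semidefinite approximations of the matrix logarithm. Found. Comput. Math. **19**, 259–296 (2019)
11. Gharibian, S., Hecht, C., Rudolph, D.: Semidefinite extension complexity of the separable set, with applications to approximate disentanglers. arXiv:2609.09033 (2026)
12. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
13. Grigoriev, D., Pasechnik, D.V.: Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. Comput. Complex. **14**, 20–52 (2005)
14. Kılınç-Karzan, F., Wang, A.L.: Exactness in SDP relaxations of QCQPs: theory and applications. arXiv:2107.06885 (2021)
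15. Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)
16. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proc. 47th STOC, pp. 567–576 (2015)
17. Markovsky, I., Rastello, M.L., Premoli, A., Kukush, A., Van Huffel, S.: The element-wise weighted total least-squares problem. Comput. Stat. Data Anal. **50**, 181–209 (2006)
18. OpenAI: Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math (2026)
19. Razborov, A.A.: Quantum communication complexity of symmetric predicates. Izv. Math. **67**, 145–159 (2003)
20. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
21. Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Math. Oper. Res. **28**, 246–267 (2003)
22. Xia, Y., Wang, L., Yang, M.: A fast algorithm for globally solving Tikhonov regularized total least squares problem. arXiv:1810.11972 (2018)
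23. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
24. Zhang, L.-H.: On optimizing the sum of the Rayleigh quotient and the generalized Rayleigh quotient on the unit sphere. Comput. Optim. Appl. **54**, 111–139 (2013)
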